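# Sharp Decay Rate and Safety Threshold for Backstepping Control of the Stefan Problem with High-Order Moving Boundary Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper analyzes the one-phase Stefan problem under the boundary feedback of Koga and Krstic, when the interface velocity responds to the heat flux through a stable linear ODE of any order $n\ge1$. For gains $0<c_1<2c_2$, every solution with $H^1$ initial temperature converges exponentially in $H^1$, unless its interface reaches an end of the material in finite time. No sign condition on the data and no energy restriction on the setpoint are needed, and the optimal exponent is given by a characteristic equation. When the ODE is a chain of first-order lags, an explicit condition on the initial state keeps the interface away from the ends. For such chains we also find the exact gain threshold for safety, understood to include a nonnegative input. Up to the threshold, every state at rest below the setpoint is steered safely. Above it, only the equilibrium is safe. Every safe solution converges exponentially, with no further gain condition.

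## I. Introduction

Melting and solidification are commonly described by the Stefan problem, in which a heat equation is posed on a domain whose end moves in response to the heat flux. Feedback designs for the classical model include enthalpy-based control [1] and PDE backstepping [2]. The analysis in [2] depends on keeping the input nonnegative, so that the liquid stays above the melting temperature and the interface never recedes. Such constraints are now studied as safety requirements, using control barrier functions [3], [4].

Koga and Krstic [5] added inertia to the interface through the law $\varepsilon\ddot s+\dot s=-\beta T_x(s,t)$ and derived a backstepping controller with two gains. Their Theorem 1 gives exponential stability in $H^1$ at an unspecified rate. It assumes an initial temperature at or above melting, a nonnegative initial velocity, and a setpoint $s_{\rm r}$ beyond the position determined by the initial energy. The gains must make the initial input positive and satisfy

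$$0<c_1\le c_2,\qquad (12s_{\rm r}^2-\alpha\varepsilon)(c_2-c_1)<\alpha(1+\varepsilon c_1).\tag{1}$$

An extension to third order is outlined. Their later paper on trajectory tracking [6] keeps the second-order model and the sign conditions, and uses one sufficiently large gain.

We strengthen the theorem of [5], for the same controller, in three ways.

1. For every stable interface law of order at least two and all $0<c_1<2c_2$, we prove exponential convergence of every solution whose interface stays inside the material. The sign conditions, the setpoint restriction and the second inequality in (1) are removed. The constant 2 is the largest that works for all orders.
2. We identify the optimal decay exponent.
3. For chains of first-order lags, which include the model of [5], we determine exactly which gains admit a nontrivial safe solution, and prove that safety implies exponential convergence.

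The main step is to replace the Lyapunov analysis by a maximum principle for the integrated enthalpy, which is insensitive to the direction of the interface motion. Several ingredients have precedents. Relating free boundary problems by integration in space is classical [7], and the total energy used below appears in [6]. Sup-norm small-gain arguments for parabolic equations are developed in [8]. The safety criterion is analogous to the real-root criterion for nonoscillation of delay equations [9], and the limit of large order is related to the secant condition [10]. Without sign conditions the classical Stefan problem can blow up [11]. The interface lag prevents this here, as kinetic undercooling does in another model (see [12]).

Section II states the model. Section III introduces the transformation and settles well-posedness and safety. Section IV proves the main theorem. Section V evaluates the results on an example, Section VI treats feedback with more gains, and Section VII concludes.

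## II. Problem

A material of length $L$ is liquid on $[0,s(t)]$. Its temperature and interface satisfy

$$T_t=\alpha T_{xx}\ \ (0<x<s(t)),\qquad -kT_x(0,t)=q_{\rm c}(t),\qquad T(s(t),t)=T_{\rm m},\tag{2}$$

$$p(D)\dot s(t)=-\beta T_x(s(t),t),\qquad D=d/dt.\tag{3}$$

Here $\alpha,\beta,k>0$, and $p$ is a real Hurwitz polynomial of degree $n\ge1$ with $p(0)=1$. The model of [5] is $p(\lambda)=1+\varepsilon\lambda$. Fix a setpoint $s_{\rm r}\in(0,L)$ and put

$$u=\tfrac\beta\alpha(T-T_{\rm m}),\quad q=\tfrac\beta kq_{\rm c},\quad \tilde s=s-s_{\rm r},\quad X=(\tilde s,\dot s,\dots,s^{(n)}).$$

The system becomes

$$u_t=\alpha u_{xx},\quad -\alpha u_x(0,t)=q,\quad u(s,t)=0,\quad p(D)\dot s=f:=-\alpha u_x(s,t).\tag{4}$$

**Assumption 1.** $0<s_0=s(0)<L$, and $u_0=u(\cdot,0)\in H^1(0,s_0)$ satisfies $u_0(s_0)=0$.

A *solution* on $[0,t_*)$ has $0<s<L$. The pair $(u(s(t)\,\cdot,t),X(t))$ is required to be continuous in $H^1(0,1)\times\mathbb R^{n+1}$. For $t>0$ it must be $C^1$ in that space and continuous in $H^2(0,1)\times\mathbb R^{n+1}$. Then $u_t,u_x,u_{xx}$ are continuous up to the lateral boundaries for $t>0$. With $\|\cdot\|$ the norm of $L^2(0,s(t))$, let

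$$N(t)^2=\|u\|^2+\|u_x\|^2+|X|^2,\qquad N_1=\|u_0\|_{L^1}+|X(0)|.$$

We call $p$ a *chain* if $p=p_n$, where $p_i(\lambda)=\prod_{j=1}^i(1+\varepsilon_j\lambda)$, $p_0=1$ and $\varepsilon_j>0$. As in [5], the variables $h_i=p_{i-1}(D)\dot s$ then satisfy

$$\varepsilon_i\dot h_i=h_{i+1}-h_i\ \ (1\le i\le n),\qquad h_1=\dot s,\quad h_{n+1}=f.\tag{5}$$

The next assumption is used only in statements about safety.

**Assumption 2.** $p$ is a chain, $u_0\ge0$, and $h_i(0)\ge0$ for $1\le i\le n$.

Under Assumption 2, a solution is *safe* if it exists for all $t\ge0$ and satisfies the constraints of [5]: $q\ge0$, $u\ge0$, $h_i\ge0$ and $s_0\le s\le s_{\rm r}$. A state is *at rest* if $u=0$ and $h_1=\dots=h_n=0$. A solution is *nontrivial* if $N(0)>0$.

We use the maximum principle in the following form.

**Lemma 1.** *Let $s>0$ be $C^1$. Let $z$ be continuous on $\{0\le x\le s(t),\ 0\le t\le t_1\}$, with $z_t,z_x,z_{xx}$ continuous there for $t>0$. Suppose that $z_t\ge\alpha z_{xx}$ and $z(\cdot,0)\ge0$, and that at each lateral boundary point either $z$ or its outward $x$-derivative is nonnegative. Then $z\ge0$.*

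*Proof.* Suppose that $z+\delta(1+t)$, with $\delta>0$, first vanishes at $(x_0,t_0)$. Then $t_0>0$ and $z(\cdot,t_0)$ has a negative minimum at $x_0$. If $x_0$ is an endpoint, the outward derivative is nonnegative by hypothesis and nonpositive by minimality. In every case, therefore, $z_x=0$ and $z_{xx}\ge0$ at this point. Differentiating along $x=x_0s(t)/s(t_0)$ gives $z_t+\delta\le0$, a contradiction. ∎

Under Assumption 2, as long as $q\ge0$, Lemma 1 gives $u\ge0$. Hence $f\ge0$, and all $h_i\ge0$ by (5).

## III. Control Law and Safety

### A. Enthalpy Transformation

Let $c>0$ and let $g$ be a real polynomial of degree less than $n$. We consider

$$q=-cE+g(D)\tilde s,\qquad E=p(D)\tilde s+\int_0^su\,dx.\tag{6}$$

The *two-gain law* is the case $c=c_2$, $g=c_2-c_1$, with $c_1,c_2>0$:

$$q=-c_1\tilde s-c_2m,\qquad m:=E-\tilde s.\tag{7}$$

For a chain, $m=\int_0^su\,dx+\sum_{i=1}^n\varepsilon_ih_i$. For $n=1$, (7) is exactly the controller of [5].

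Define

$$W(x,t)=p(D)\tilde s(t)+\int_x^{s(t)}u(x',t)\,dx'.$$

By (4), $W_x=-u$ and $W_t=f+\alpha u_x(s,t)-\alpha u_x=-\alpha u_x$. Thus

$$W_t=\alpha W_{xx},\qquad W(0,t)=E,\qquad W_x(s,t)=0,\tag{8}$$

$$\dot E=q=-cE+g(D)\tilde s,\qquad p(D)\tilde s=y:=W(s,t).\tag{9}$$

The interface is now driven by a value of $W$, which Lemma 1 controls whatever the sign of $\dot s$. For the two-gain law, (9) gives the identity used in [5]:

$$\dot q=-c_2q+(c_2-c_1)\dot s.\tag{10}$$

### B. Well-Posedness

**Lemma 2.** *Under Assumption 1, the closed loop (4), (6) has a unique maximal solution, on an interval $[0,t_*)$. If $t_*<\infty$ and $X,E$ are bounded, then $s(t)$ tends to $0$ or $L$ as $t\to t_*$.*

*Proof.* The function $w=u-(s-x)q/\alpha$ satisfies

$$w_t=\alpha w_{xx}+F,\quad w_x(0,t)=w(s,t)=0,\quad F=-\tfrac1\alpha\big(\dot sq+(s-x)\dot q\big).\tag{11}$$

Put $\hat w(\xi,t)=w(\xi s,t)$, $Y=(\tilde s,\dots,D^{n-1}\tilde s)$ and $Z=(\hat w,Y,E)$. Then

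$$\hat w_t=\frac\alpha{s^2}\hat w_{\xi\xi}+\frac{\dot s}s\xi\hat w_\xi+F,\qquad y=E-s\int_0^1\hat w\,d\xi-\frac{s^2q}{2\alpha}.\tag{12}$$

By (9), $q$ is linear in $(Y,E)$, and $\dot Y,\dot E,\dot q$ are linear in $(Y,E,y)$. We thus have a closed system for $Z$. Conversely, a solution of this system gives one of (4), (6), because $\dot y=\dot E-\frac d{dt}\int_0^su\,dx=f$.

Let

$$\mathcal H=L^2(0,1)\times\mathbb R^{n+1},\qquad \mathcal V=\{\hat w\in H^1(0,1):\hat w(1)=0\}\times\mathbb R^{n+1}.$$

In the time $d\tau=(s_{\rm r}/s)^2dt$, the system reads

$$Z'=\mathcal A_0Z+\mathcal B(s,\dot s)Z.\tag{13}$$

Here $\mathcal A_0Z=(\alpha s_{\rm r}^{-2}\hat w_{\xi\xi},0,0)$, with $\hat w_\xi(0)=\hat w(1)=0$. This operator is self-adjoint and nonpositive, with form domain $\mathcal V$. The bounded operator $\mathcal B:\mathcal V\to\mathcal H$ is polynomial in $s$ and in the factor $\dot s$ displayed in (11) and (12). Both are continuous polynomials of $Z$, so the last term of (13) is Lipschitz from bounded subsets of $\mathcal V$ to $\mathcal H$.

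For such an equation, [13, Theorems 3.3.3, 3.3.4, 3.4.1, 3.5.2] give a unique maximal solution in the open set $U=\{0<s<L\}\subset\mathcal V$. It is continuous in $\mathcal V$, and for $\tau>0$ it is $C^1$ in $\mathcal V$ and continuous in the domain of $\mathcal A_0$. It depends continuously on $Z(0)$ on compact time intervals. If its life span is finite, it does not remain in any closed bounded subset of $U$.

Using $w_t(s,t)=-\dot sw_x(s,t)$, we find

$$\tfrac12\tfrac d{dt}\|w_x\|^2=-\alpha\|w_{xx}\|^2-\tfrac12\dot s\,w_x(s,t)^2-\int_0^sFw_{xx}\,dx.$$

Since $w_x(s,t)^2\le2\|w_x\|\|w_{xx}\|$, Young's inequality yields

$$\tfrac d{dt}\|w_x\|^2\le\tfrac1\alpha\big(\dot s^2\|w_x\|^2+\|F\|^2\big).\tag{14}$$

If $t_*<\infty$ and $X,E$ are bounded, then $\|w_x\|$ is bounded and $s$ has a limit. A limit in $(0,L)$ would keep $\tau$ bounded and $Z$ in a closed bounded subset of $U$, which is impossible. ∎

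### C. Positivity of the Boundary Control

Define the entire functions

$$\Pi(\lambda)=p(\lambda)\cosh\big(s_{\rm r}\sqrt{\lambda/\alpha}\big),\qquad \Delta(\lambda)=(\lambda+c)\Pi(\lambda)-g(\lambda).\tag{15}$$

For a chain and the two-gain law, set

$$\nu=\min\Big\{\frac{\alpha\pi^2}{4s_{\rm r}^2},\frac1{\varepsilon_1},\dots,\frac1{\varepsilon_n}\Big\},\qquad c_{\rm S}=c_2+\max_{0\le b\le\nu}(b-c_2)\Pi(-b).\tag{16}$$

We have $\Pi(-b)>0$ on $[0,\nu)$ and $\Pi(-\nu)=0$. Hence $c_{\rm S}\ge c_2$, with strict inequality exactly when $c_2<\nu$. Moreover, $c_1\le c_{\rm S}$ if and only if $\Delta(-b)\le0$ for some $b\in[0,\nu]$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and consider a nontrivial solution under the two-gain law (7).*

*(a) If $c_1\le c_2$, it is safe if and only if $q(0)\ge0$.*

*(b) If $c_2<c_1\le c_{\rm S}$, choose $b\in(0,\nu)$ with $\Delta(-b)\le0$, and let*

$$\omega=\sqrt{b/\alpha},\qquad \phi(x,s)=\frac{\sin\omega(s-x)}{\alpha\omega\cos\omega s},\qquad B_i=\frac{p_{i-1}(-b)}{\Pi(-b)}.$$

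*The solution is safe whenever*

$$u_0\le q(0)\phi(\cdot,s_0),\qquad h_i(0)<B_iq(0)\quad(1\le i\le n).\tag{17}$$

*(c) If $c_1>c_{\rm S}$, it is not safe: $q$ takes negative values.*

*In particular, for $c_1\le c_{\rm S}$ every state at rest with $s_0<s_{\rm r}$ gives a safe solution.*

*Proof.* As long as $q\ge0$, we have $u\ge0$ and $h_i\ge0$, so (7) gives

$$s_0\le s\le s_{\rm r},\qquad 0\le c_2m\le q+c_2m=c_1|\tilde s|.\tag{18}$$

Thus $X$ and $E$ are bounded. By Lemma 2, the solution is safe if and only if $q\ge0$ on $[0,t_*)$.

*(a)* Necessity is clear. If $q(0)>0$ we argue as in [5]: (10) gives $\dot q\ge-c_2q$ while $q>0$, so $q$ never vanishes. If $q(0)=0$, then $m(0)>0$ by nontriviality. Multiplying $u_0$ and all $h_i(0)$ by $1-\delta$ makes $q(0)$ positive. Letting $\delta\downarrow0$ and using continuous dependence in (13) gives $q\ge0$.

*(b)* Put $\zeta_i=B_iq-h_i$ for $1\le i\le n+1$. By (17), $q(0)>0$ and $\zeta_i(0)>0$ for $i\le n$. Let $[0,t_1)$ be the largest interval on which $q>0$ and $\zeta_1>0$. There, (10) gives

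$$\varrho:=\dot q+bq=-B_1\Delta(-b)q+(c_1-c_2)\zeta_1>0.$$

The function $z=q\phi(x,s)-u$ satisfies $z(\cdot,0)\ge0$, $z_x(0,t)=z(s,t)=0$ and

$$z_t-\alpha z_{xx}=\varrho\phi+q\dot s\,\frac{\cos\omega x}{\alpha\cos^2\omega s}\ge0.$$

By Lemma 1, $z\ge0$, so $z_x(s,t)\le0$. This means $f\le q/\cos\omega s\le B_{n+1}q$, that is, $\zeta_{n+1}\ge0$. Since $B_{i+1}=(1-\varepsilon_ib)B_i$,

$$\varepsilon_i\dot\zeta_i=\zeta_{i+1}-\zeta_i+\varepsilon_iB_i\varrho.$$

Downward induction gives $\zeta_i\ge\zeta_i(0)e^{-t/\varepsilon_i}$ for $i\le n$. Also $q\ge q(0)e^{-bt}$. Hence $t_1=t_*$.

*Two identities.* Consider any safe solution, with any gains. For $b\in[0,\nu]$ put $\omega=\sqrt{b/\alpha}$ and

$$a_i=\prod_{j>i}(1-\varepsilon_jb),\qquad S=\sum_{i=1}^n\varepsilon_ia_ih_i,\qquad J_b=\int_0^su\cos\omega x\,dx+S\cos\omega s.$$

Then $\Pi(-b)m\le J_b\le m$. By (5) and telescoping, $\dot S+bS=f-p(-b)\dot s$. Two integrations by parts now give

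$$\dot J_b+bJ_b=q-p(-b)\dot s\cos\omega s-\omega\dot sS\sin\omega s\le q.\tag{19}$$

By (18), $\dot s$ and $S$ are $O(|\tilde s|)$. So (10) and (19) imply

$$\dot\Psi_b+b\Psi_b=-\Delta(-b)q+O(\tilde s^2),\qquad \Psi_b:=\Pi(-b)q+(c_2-c_1)J_b.\tag{20}$$

If $c_1>c_2$, then (10) gives $q\le q(0)e^{-c_2t}$. Applying (19) with $b=\sigma\in(0,\min\{c_2,\nu\})$, and then (18), we obtain

$$|X(t)|+|E(t)|\le CN_1e^{-\sigma t},\tag{21}$$

with $C$ independent of the initial state.

*(c)* Suppose that the solution is safe. Integrating (10) over $[t,\infty)$ and using (21) gives $(c_1-c_2)|\tilde s|\le q$. Hence $|\tilde s|$, $m$, $h_1,\dots,h_n$ and $|\Psi_b|$ are at most $Kq$ for a constant $K$. It follows that $q(0)>0$ and, by (10), that $q>0$ at all times. Let

$$b=\sup\Big\{b':\int_0^\infty e^{b't}q\,dt<\infty\Big\}\ge c_2.$$

We first show that $b\le\nu$. The flux $f$ is not identically zero, since otherwise $\int u\,dx$ would increase strictly while $m\to0$. By (5), each $h_i$ becomes positive and afterwards exceeds a positive multiple of $e^{-t/\varepsilon_i}$. Thus $b\le1/\varepsilon_i$. Next fix $t_1$ and put $a=s(t_1)$. For $t>t_1$, the integral $P=\int_0^au\cos(\pi x/2a)\,dx$ satisfies

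$$0\le P\le Kq,\qquad \dot P\ge q-\alpha(\pi/2a)^2P.$$

So $P$ becomes positive, and $b\le\alpha(\pi/2a)^2$. Letting $t_1\to\infty$ proves $b\le\nu$.

Since $c_1>c_{\rm S}$, we have $\Delta(-b)>0$. Also $\tilde s^2=o(q)$. By (20), there are $\eta,\delta,t_0>0$ such that

$$\dot\Psi_b+(b\pm\eta)\Psi_b\le-\delta q\qquad(t\ge t_0).$$

The minus sign shows that the integrable function $e^{(b-\eta)t}\Psi_b$ is nonincreasing on $[t_0,\infty)$, hence nonnegative there. The plus sign then gives

$$\delta\int_{t_0}^\infty e^{(b+\eta)t}q\,dt\le e^{(b+\eta)t_0}\Psi_b(t_0),$$

which contradicts the definition of $b$. ∎

## IV. Stability Analysis

We return to a general Hurwitz $p$ and the law (6). The function $\Delta$ has order $1/2$, so it has zeros. Only finitely many lie in any half-plane $\operatorname{Re}\lambda\ge a$, since $|\Delta|\to\infty$ there. Let

$$\mu=-\max\{\operatorname{Re}\lambda:\Delta(\lambda)=0\},$$

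and let $d+1$ be the largest multiplicity of a zero with real part $-\mu$. The estimate to be proved is

$$N(t)\le M(1+t)^de^{-\mu t}N(0)\qquad(t\ge0).\tag{22}$$

The functional $\Phi$ of [5] is equivalent to $N^2$, since the two are related by a Volterra transformation with a smooth kernel on $[0,L]$. Let $\gamma$ denote the impulse response of $g/p$.

**Theorem 2.** *Let Assumption 1 hold, and consider the closed loop (4), (6).*

*(a) Suppose that*

$$\|\gamma\|_{L^1(0,\infty)}<c.\tag{23}$$

*Then $\mu>0$. Either the interface tends to $0$ or $L$ in finite time, or the solution is global and satisfies (22). The constant $M$ depends only on the parameters and an upper bound for $N_1$.*

*(b) Let $p$ be a chain and $g=\sum_{i<n}g_ip_i$ with $\sum|g_i|<c$. For the two-gain law this means $0<c_1<2c_2$. Then (23) holds. Let $I$ be the smallest closed interval containing $0$, the numbers $p_i(D)\tilde s(0)$ for $i<n$, and the values of $W(\cdot,0)$. If some $g_i<0$, take the smallest such interval symmetric about $0$. Then $\tilde s(t)\in I$ on $[0,t_*)$. In particular, (22) holds whenever $s_{\rm r}+I\subset(0,L)$.*

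*(c) Under Assumption 2 and the two-gain law with any $c_1,c_2>0$, every nontrivial safe solution satisfies (22), with $\mu>0$ and $M$ independent of the initial state.*

*(d) For any law (6), the equilibrium is locally exponentially stable if and only if $\mu>0$. No estimate $N(t)\le Me^{-bt}N(0)$ with $b>\max\{\mu,0\}$ holds for all small initial states.*

**Remark 1 (the gain range).** For the two-gain law, (23) reads $\kappa|c_1-c_2|<c_2$, where $\kappa\ge1$ is the $L^1$ norm of the impulse response of $1/p$. We have $\kappa=1$ whenever that response is nonnegative, in particular for every chain and so for the model of [5]. **The range $0<c_1<2c_2$ quoted in the abstract and introduction is proved only for such interface laws.** For the other Hurwitz laws, that statement must be narrowed to $|c_1-c_2|<c_2/\kappa$.

**Remark 2.** For the model of [5] and any $0<c_1\le c_2$, the condition in (b) is simply

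$$0<s_0+\varepsilon\dot s(0)+\frac\beta\alpha\int_x^{s_0}\big(T(x',0)-T_{\rm m}\big)dx'<L\qquad(0\le x\le s_0).$$

It does not involve the setpoint. Some condition of this kind is unavoidable. Indeed, take $c_1=c_2$, $u_0=0$ and $E(0)<0$. Lemma 1 gives $\varepsilon\dot s+\tilde s\le E(0)e^{-ct}$, so the interface reaches $0$ if $\dot s(0)$ is sufficiently negative. Solutions with $u<0$ somewhere describe a supercooled liquid. Theorem 2 covers them, but they are not safe.

The proof of Theorem 2 occupies Subsections A–D.

### A. Bounds on the Enthalpy

Assume (23). For $\operatorname{Re}\lambda\ge0$ we have $|\lambda+c|\ge c$, $|\cosh(s_{\rm r}\sqrt{\lambda/\alpha})|\ge1$ and $|g/p|<c$. Hence $\mu>0$.

We show that (21) holds on $[0,t_*)$. Choose $\sigma\in(0,c)$ so small that the zeros of $p$ have real part below $-\sigma$, that $\omega=\sqrt{\sigma/\alpha}<\pi/(2L)$, and that

$$\rho:=\frac{\int_0^\infty|\gamma(t)|e^{\sigma t}dt}{(c-\sigma)\cos\omega L}<1.$$

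Fix $t_1<t_*$ and let

$$\Lambda=\max\Big\{\|W(\cdot,0)\|_\infty,\ \max_{t\le t_1}e^{\sigma t}|E(t)|\Big\},\qquad \psi(x)=\frac{\cos\omega(L-x)}{\cos\omega L}.$$

The function $\psi e^{-\sigma t}$ solves the heat equation, with $\psi(0)=1$ and $\psi'\ge0$ on $[0,L]$. Lemma 1, applied to $\Lambda\psi e^{-\sigma t}\pm W$, gives

$$|y(t)|\le\Lambda e^{-\sigma t}/\cos\omega L\qquad(t\le t_1).$$

By (9), $g(D)\tilde s$ equals $\gamma*y$ plus a free response bounded by $CN_1e^{-\sigma t}$. Therefore

$$e^{\sigma t}|g(D)\tilde s|\le CN_1+(c-\sigma)\rho\Lambda.$$

Integrating the equation for $E$ gives $\Lambda\le CN_1+\rho\Lambda$, so $\Lambda\le CN_1$ uniformly in $t_1$. The stable equation $p(D)\tilde s=y$ then yields (21). By Lemma 2, a finite $t_*$ forces $s$ to tend to $0$ or $L$.

In the setting of (b), each $p_i/p$ with $i<n$ is the Laplace transform of a probability density. Hence $\|\gamma\|_{L^1}\le\sum|g_i|<c$. The variables $y_i=p_i(D)\tilde s$ satisfy $y_n=y$ and

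$$\varepsilon_{i+1}\dot y_i=y_{i+1}-y_i\ \ (i<n),\qquad c^{-1}\dot E=\sum_{i<n}\frac{g_i}cy_i-E.$$

Let $I_\delta(t)$ be $I$ enlarged by $\delta(1+t)$ on both sides. Suppose that one of $y_0,\dots,y_{n-1},E$ first reaches its boundary at $t_0>0$. Comparison of $W$ with constants gives $y_n(t_0)\in I_\delta(t_0)$. The sum $\sum g_iy_i(t_0)/c$ also lies in this interval, by convexity and, where needed, symmetry. The variable at the boundary therefore has zero or inward velocity, while the boundary moves outward. This is a contradiction. Letting $\delta\downarrow0$ gives $\tilde s=y_0\in I$.

### B. The Linearized System

Let $\mathcal A=\mathcal A_0+\mathcal B(s_{\rm r},0)$. A perturbation that is bounded from $\mathcal V$ to $\mathcal H$ preserves sectoriality and the fractional power spaces [13, Section 1.4]. Thus $\mathcal A$ generates an analytic semigroup, and its resolvent is compact. In the variables $(u,X)$, it generates (4), (6) with the spatial domain frozen at $(0,s_{\rm r})$.

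Consider its resolvent equation. The ODE rows determine $X$ and $f$ from $\tilde s$ and the right-hand side. The heat equation, solved as a Cauchy problem from $x=s_{\rm r}$, then determines $u$. Up to terms that are entire in $\lambda$ and bounded and linear in the right-hand side,

$$f=\lambda p(\lambda)\tilde s,\qquad u=f\,\frac{\sinh\big((s_{\rm r}-x)\sqrt{\lambda/\alpha}\big)}{\sqrt{\alpha\lambda}},$$

$$E=\Pi(\lambda)\tilde s,\qquad -\alpha u_x(0)=\lambda\Pi(\lambda)\tilde s.$$

The remaining condition, the feedback law at $x=0$, prescribes $\Delta(\lambda)\tilde s$. Hence the spectrum consists exactly of the zeros of $\Delta$, each is an eigenvalue, and $\Delta(\lambda)(\lambda-\mathcal A)^{-1}$ is entire.

The poles on $\operatorname{Re}\lambda=-\mu$ thus have order at most $d+1$, and the rest of the spectrum lies a positive distance to their left. Splitting off these poles gives, with $\chi(\tau)=(1+\tau)^de^{-\mu\tau}$,

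$$\|e^{\tau\mathcal A}\|_{\mathcal V\to\mathcal V}\le C\chi(\tau),\qquad \|e^{\tau\mathcal A}\|_{\mathcal H\to\mathcal V}\le C(1+\tau^{-1/2})\chi(\tau).\tag{24}$$

### C. The Sharp Rate

We show that if $\mu>0$, every global solution satisfying (21) satisfies (22). Constants may now depend on an upper bound for $N_1$.

Since $N_1\le CN(0)$, (21) gives $\int_0^\infty\dot s^2dt\le C$ and $\int_0^\infty\|F\|^2dt\le CN(0)^2$. By (14) and $\|w\|\le L\|w_x\|$, we get $N(t)\le CN(0)$ for all $t$.

Use (21) to choose $t_1\le C$ such that $s\ge s_{\rm r}/2$ afterwards, and start $\tau$ at $t_1$. Then $N$ and $\|Z\|_{\mathcal V}$ are uniformly equivalent. Also $|\tau-(t-t_1)|\le C$, because $\tilde s$ is integrable. From (13),

$$Z(\tau)=e^{\tau\mathcal A}Z(0)+\int_0^\tau e^{(\tau-r)\mathcal A}\big[\mathcal B(s,\dot s)-\mathcal B(s_{\rm r},0)\big]Z(r)\,dr.\tag{25}$$

The bracket has norm at most $Ce^{-\sigma r}$.

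Suppose that $\|Z(\tau)\|_{\mathcal V}\le CN(0)e^{-b\tau}$, as is true for $b=0$. If $b+\sigma\le\mu$, then (24) and (25) give the same bound with $b+\sigma/2$ in place of $b$. If $b+\sigma>\mu$, they give $\|Z(\tau)\|_{\mathcal V}\le CN(0)\chi(\tau)$. After finitely many steps we obtain (22). This proves (a) and (b).

For (c), the bound (21) follows from Subsection A if $c_1\le c_2$, and was proved in Section III if $c_1>c_2$. By (18), $N_1$ is uniformly bounded over safe solutions. Theorem 1 gives $c_1\le c_{\rm S}$, and Proposition 1(a) below gives $\mu>0$.

For (d), stability when $\mu>0$ follows from the principle of linearized stability [13, Theorem 5.1.1]. This gives local exponential stability in $\mathcal V$ when the spectrum of $\mathcal A$ lies in a half-plane $\operatorname{Re}\lambda\le-\mu<0$ and the remainder is $o(\|Z\|_{\mathcal V})$ in $\mathcal H$. Again $\tau-t$ is bounded.

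Conversely, suppose that $N(t)\le Me^{-bt}N(0)$, with $b>0$, for all small data. Then $\tau-t$ is uniformly bounded, and the same estimate holds for $Z(\tau)$ with another constant. Take $Z(0)=\delta\varphi$ in (25). For fixed $\tau$ the integral is $O(\delta^2)$, so letting $\delta\to0$ gives $\|e^{\tau\mathcal A}\varphi\|_{\mathcal V}\le Ce^{-b\tau}\|\varphi\|_{\mathcal V}$. Applying this to the real and imaginary parts of eigenvectors gives $b\le\mu$.

### D. The Exponent for Two Gains

For a chain, the product formula for $\cosh$ gives $\Pi(\lambda)=\prod_j(1+\theta_j\lambda)$. The numbers $\theta_j$ are the $\varepsilon_i$ together with $4s_{\rm r}^2/(\alpha\pi^2(2l-1)^2)$, $l\ge1$. The largest is $1/\nu$. Put $Q(\lambda)=(\lambda+c_2)\Pi(\lambda)$, and define $\omega_*>0$ and $c_{\rm H}>2c_2$ by

$$\arctan(\omega_*/c_2)+\sum_j\arctan(\theta_j\omega_*)=\pi,\qquad c_{\rm H}=c_2+|Q(i\omega_*)|.$$

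**Proposition 1.** *Consider a chain under the two-gain law.*

*(a) If $0<c_1\le c_{\rm S}$, then $\mu$ is the smallest positive root of*

$$(c_2-\mu)\,p(-\mu)\cos\big(s_{\rm r}\sqrt{\mu/\alpha}\big)=c_2-c_1.\tag{26}$$

*(b) If $c_1<c_2$, then $d=0$. Along every nontrivial safe solution, $e^{\mu t}(s_{\rm r}-s(t))$ stays between two positive constants.*

*(c) $\mu>0$ if and only if $c_1<c_{\rm H}$.*

*Proof.* (a) For $c_1=c_2$ we have $\Delta=Q$, whose zeros are negative reals.

For $c_1<c_2$, the function $Q$ increases from $0$ to $c_2$ on $(-\min\{c_2,\nu\},0]$, with positive derivative. So $\Delta$ has a simple zero $-b<0$ there. Every other $\lambda$ with $\operatorname{Re}\lambda\ge-b$ has $|Q(\lambda)|>Q(-b)=c_2-c_1$. Thus $\mu=b<\nu$ and $d=0$.

For $c_2<c_1\le c_{\rm S}$, the largest real zero $-b$ of $\Delta$ lies in $(-\nu,0)$. Put $G=(c_1-c_2)/\Pi$. The function $\Delta/\Pi=\lambda+c_2+G$ vanishes at $-b$ and is positive to its right, so $-1\le G'(-b)<0$. The formula

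$$G'(\lambda)=-G(\lambda)\sum_j\frac{\theta_j}{1+\theta_j\lambda}$$

shows that $|G'(\lambda)|<|G'(-b)|\le1$ for $\operatorname{Re}\lambda\ge-b$, $\lambda\ne-b$. For such $\lambda$, integration along the segment from $-b$ gives

$$\Delta/\Pi=(\lambda+b)+G(\lambda)-G(-b)\ne0.$$

This proves (a) and completes the proof of Theorem 2.

(b) By (18), $\Psi_\mu$ lies between two positive multiples of $|\tilde s|$. Hence (20) gives $|\dot\Psi_\mu+\mu\Psi_\mu|\le C|\tilde s|\Psi_\mu$. The claim follows because $\tilde s$ is integrable and $\Psi_\mu(0)>0$.

(c) There are no zeros with $\operatorname{Re}\lambda\ge0$ when $c_1<2c_2$. In general such zeros satisfy $|\lambda|\le|Q(\lambda)|=|c_1-c_2|$, so they can enter or leave only through the imaginary axis. The modulus and argument of $Q(i\omega)$ increase with $\omega>0$, so the first imaginary zero occurs at $c_1=c_{\rm H}$. At any imaginary zero, $\operatorname{Re}(Q'/Q)>0$. The zero is therefore simple, and $d\lambda/dc_1=[(c_1-c_2)Q'/Q]^{-1}$ has positive real part. No zero returns to the left half-plane. ∎

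## V. Numerical Example

We evaluate the formulas on the zinc example of [5], using $\alpha\approx4.53\times10^{-5}\ \mathrm{m^2/s}$ and $\beta/\alpha\approx3.48\times10^{-3}\ \mathrm{K^{-1}}$. There $\varepsilon=20$ s, $s_0=0.1$ m, $s_{\rm r}=0.2$ m, $\dot s(0)=0$ and $T(x,0)-T_{\rm m}=10(1-x/s_0)$ K. Gains and rates are in $\mathrm s^{-1}$.

For $c_1=0.1$, condition (1) allows only $0.1\le c_2\lesssim0.1003$. It excludes the value $c_2=0.2$ simulated in [5]. Theorems 1 and 2 give safety and exponential convergence for $0.1\le c_2\le c_1(s_{\rm r}-s_0)/m(0)\approx5.7$, and this upper limit is exact for safety. Convergence persists for every larger $c_2$. At $c_2=0.2$, (26) gives $\mu\approx1.2\times10^{-3}$.

For $c_2=10^{-4}$, (16) gives $c_{\rm S}\approx6.6\times10^{-4}$. Safe regulation from rest is then possible with $c_1$ more than six times $c_2$.

## VI. Higher Order Feedback

The general law (6) also contains the three-gain controller of [5].

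**Proposition 2.** *Let Assumptions 1 and 2 hold, and let $g=\sum_{i<n}g_ip_i$ with $g_i\ge0$ and $c_0:=c-\sum g_i>0$. The solution is safe if and only if $q(0)\ge0$. In that case it satisfies (22), with $\mu>0$ and $M$ independent of the initial state.*

*Proof.* Since $p_i(D)\tilde s=\tilde s+\sum_{j\le i}\varepsilon_jh_j$, we have $q=-c_0\tilde s-\ell$, where

$$\ell=c\int_0^su\,dx+\sum_{j=1}^n\varepsilon_j\Big(c-\sum_{i\ge j}g_i\Big)h_j.$$

As long as $q\ge0$, we have $\ell\ge c_0m$, hence $0\le m\le-\tilde s$, and also $\dot q=-cq+\sum g_ih_{i+1}\ge-cq$. The proof of Theorem 1(a) now applies with $\ell$ in place of $c_2m$. Theorem 2(a) and the uniform bound on $N_1$ give (22). ∎

The third-order controller of [5] has $c=c_3$, $g_1=(1+\varepsilon_2/\varepsilon_1)(c_3-c_2)$ and $g_0=c_3-c_1-g_1$. Proposition 2 therefore applies whenever

$$0<c_1\le c_2\le c_3\le c_2+\frac{\varepsilon_1}{\varepsilon_2}(c_2-c_1).$$

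Neither the further bound $c_3-c_2\le\varepsilon_2c_2/\varepsilon_1$ nor the unspecified smallness condition of [5, Section VI] is needed.

Finally, the constant 2 in Theorem 2(b) cannot be increased uniformly in the order. Take $p=(1+\varepsilon\lambda)^n$ with $n\ge3$. Then $\varepsilon\omega_*\le\tan(\pi/n)$, so as $n\to\infty$ we have $\omega_*\to0$ and $1\le|p(i\omega_*)|\le\sec^n(\pi/n)\to1$. Hence $c_{\rm H}\to2c_2$. For any $c_1>2c_2$, even local exponential stability fails at sufficiently high order.

## VII. Conclusion

Under the small-gain condition (23), the controller of [5] drives every solution whose interface stays inside the material to the setpoint, with the optimal exponent, for any Hurwitz interface law. For chains and two gains, that condition is $0<c_1<2c_2$. For these systems, nontrivial safe solutions exist exactly when $c_1\le c_{\rm S}$, and local exponential stability holds exactly when $c_1<c_{\rm H}$.

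Two questions are left open. For $2c_2\le c_1<c_{\rm H}$, convergence is proved only for safe solutions and for small data. For $c_2<c_1\le c_{\rm S}$, condition (17) is sufficient for safety, but the full set of safe initial states is not identified.
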